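# Dominance in Acyclic More-or-Less CP-Networks: A Short Reduction to the Binary Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Many everyday preferences concern ordered quantities, such as times and prices. More-or-less CP-nets model these with multi-valued variables that have monotonic preferences and a single break point. Yaman and desJardins showed that dominance testing for acyclic nets of this kind has the same complexity as for binary CP-nets of similar structure. Their argument puts flipping sequences into a normal form and then modifies a search algorithm. In this paper, we give a short, complete proof by direct reduction: replace each value by its side of the break point, and attach at most one binary leaf to each variable. The reduction applies to every class of acyclic graphs closed under attaching leaves, including trees, singly connected graphs and multiply connected graphs.

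## 1 Introduction

People who compare alternatives often know which way they would like a quantity to move. You might want a meeting to be as early as possible if it is in your office, but as late as possible if it is in a café. Your other preferences, such as what to drink, may depend only on whether the meeting is before or after noon. The *more-or-less CP-nets* of Yaman and desJardins [6] are conditional preference networks in which every variable behaves in this way.

A dominance query asks whether a CP-net forces one outcome to be preferred to another. The main theorem of [6] concerns acyclic nets that are trees, singly connected or multiply connected. It says that, for each of these structures, more-or-less dominance belongs to the same complexity class as binary dominance.

One would like to prove this by recording only "morning" or "afternoon" and asking the resulting binary query. However, this loses information when a meeting must move from 9 am to 10 am. The proof sketches in [6] therefore keep the original values. They introduce representative sets and a special form of irreducible flipping sequence, and then adapt a binary search procedure together with its pruning rules.

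In this paper, we show that the lost information amounts to one condition: certain easily recognized variables must flip at least once in the binary net. A leaf attached to each of them enforces this condition. The proof consists of one lemma and this construction. It needs no normal form, and it never examines how binary queries are answered.

We first review CP-nets and more-or-less CP-nets. We then prove the theorem and apply it to particular graph structures, and we close with related work and some remaining questions.

## 2 Background on CP-Nets

We use the model of Boutilier *et al.* [2]. Let $V$ be a set of $n$ variables with finite domains. An *outcome* $s$ assigns a value $s(X)\in Dom(X)$ to each $X\in V$.

**Definition 1 (CP-net)** *A CP-net $N$ consists of a directed graph on $V$ and a table $CPT(X)$ for each variable $X$. For each assignment to the parents of $X$, the table has a row giving a strict total preference order on $Dom(X)$. The net is binary if every domain has two values.*

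As in [6], all CP-nets in this paper are acyclic.

A *flip* changes the value of one variable. It is *improving* if the row selected by that variable's parents prefers the new value to the old one. An *improving sequence* is a sequence of outcomes linked by improving flips. We write $o\leadsto p$ if there is such a sequence from $o$ to $p$, possibly with no flips.

**Definition 2 (Dominance)** *An outcome $p$ dominates $o$, written $N\models p\succ o$, if $p$ is strictly above $o$ in every ranking of the outcomes in which all improving flips lead strictly upward.*

The only outside result in our proof is the standard characterization of dominance in acyclic CP-nets [2, Section 4], which is also the starting point of [6]:

$$N\models p\succ o \iff o\neq p \text{ and } o\leadsto p. \tag{1}$$

## 3 More-or-Less CP-Nets

Consider a person choosing the *Day*, *Place* and *Time* of a meeting. She prefers Tuesday to Monday. On Monday she prefers the café, and on Tuesday the office. The possible times are 9, 10 and 14 o'clock, with later times preferred at the café and earlier times at the office. This is a net with graph $Day\to Place\to Time$. We divide the times into the morning values $\{9,10\}$ and the afternoon value $\{14\}$.

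The following definition restates Definitions 3 and 4 of [6].

**Definition 3 (More-or-Less CP-net)** *A CP-net is a more-or-less CP-net if each $Dom(X)$ has a total order, and is split at a break point into a lower category $less(X)$ and an upper category $more(X)$, so that:*

- *each row of $CPT(X)$ is that order or its reverse;*
- *changing $X$ within a category does not change the preference order of any child of $X$.*

Every binary net is a more-or-less net. We may assume that both categories of each variable are nonempty.[^1] The orders and break points are part of the input, with the values numbered in order.[^2] The tables may be indexed by the values of the parents or, in aggregated form, by their categories.

We label the lower category $0$ and the upper category $1$, and write $\bar s$ for the vector of categories of an outcome $s$. We also label the downward direction $0$ and the upward direction $1$. By Definition 3, each variable $X$ has a *preferred direction* $d_X(\bar s)\in\{0,1\}$, which depends only on the categories of its parents. A flip of $X$ at $s$ is improving exactly when it moves in this direction.

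**Definition 4 (Category Net)** *The category net $\bar N$ is the binary CP-net with the same graph as $N$ in which the preferred value of $X$ at an outcome $b\in\{0,1\}^V$ is $d_X(b)$.*

Two properties follow directly from the definitions:

- **(A)** A flip between categories is improving in $N$ iff the corresponding flip is improving in $\bar N$.
- **(B)** A flip within a category leaves $\bar s$, and hence every preferred direction, unchanged.

[^1]: If one category of $X$ is empty, then the children of $X$ ignore it, so its break point can be moved freely. A variable with only one value can first be given a second value that is always worse and that its children ignore. No improving sequence from an original outcome reaches that value.

[^2]: If only the full tables are supplied, the order can be read from any row, and a break point can be found by trying each value. This preprocessing takes logarithmic space, hence polynomial time, and is independent of the query.

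## 4 Reasoning with More-or-Less CP-Nets

The category net alone does not decide dominance, as the following example shows.

**Example 1** *In the meeting net, (Tue, office, 10) dominates (Mon, office, 9), because of the improving sequence*

*(Mon, office, 9), (Mon, café, 9), (Mon, café, 10), (Tue, café, 10), (Tue, office, 10).*

*In contrast, (Tue, café, 9) does not dominate (Mon, café, 10), although one improving flip joins their category vectors. The time can decrease only at the office. From the café, the meeting can move to the office only on Tuesday, and then it can never move back.*

In both queries, *Time* must move against the direction that is preferred at the two given outcomes. Only variables of this kind need special treatment.

**Definition 5 (Opposed Variable)** *Fix outcomes $o$ and $p$. If $o(X)\ne p(X)$, let $t_X\in\{0,1\}$ be the direction from $o(X)$ to $p(X)$. Such a variable $X$ is opposed if*

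$$d_X(\bar o)=d_X(\bar p)=1-t_X.$$

**Lemma 1** *Let $o$ and $p$ be outcomes of an acyclic more-or-less CP-net $N$. Then $o\leadsto p$ in $N$ iff $\bar N$ has an improving sequence from $\bar o$ to $\bar p$ that flips every opposed variable at least once.*

**Proof:** ($\Leftarrow$) Starting at $o$, imitate each binary flip of a variable $X$ by moving $X$ to a value in its new category, choosing $p(X)$ whenever it lies in that category. These flips are improving by (A). Every variable that is flipped ends at its value in $p$.

Now let $X$ be a variable that is never flipped and has $o(X)\neq p(X)$. These two values lie in one category, and $X$ is not opposed. Hence $t_X=d_X(\bar o)$ or $t_X=d_X(\bar p)$. Flip $X$ from $o(X)$ to $p(X)$ at the start of the sequence in the first case, and at the end otherwise. By (B), we can do this for all such $X$ without affecting any other flip. Thus $o\leadsto p$.

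($\Rightarrow$) Take an improving sequence from $o$ to $p$, replace each outcome by its category vector, and delete consecutive repetitions. By (A) and (B), the result is an improving sequence $F$ from $\bar o$ to $\bar p$ in $\bar N$.

Suppose that an opposed variable $X$ has a constant value $a$ along $F$. The original sequence moves $X$ in direction $t_X$ at least once, so $d_X=t_X$ at some outcome of $F$. At both ends of $F$ we have $d_X=1-t_X$. Therefore $d_X$ changes both from $0$ to $1$ and from $1$ to $0$ along $F$.

Choose a step at which $d_X$ changes from $1-a$ to $a$. This step flips a parent $Y$ of $X$. Replace it by three steps:

$$\text{flip } X \text{ to } 1-a,\qquad \text{flip } Y,\qquad \text{flip } X \text{ back to } a. \tag{2}$$

The two flips of $X$ are improving by the choice of the step. The flip of $Y$ is still improving because, by acyclicity, $X$ is not a parent of $Y$.

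The new sequence has the same ends as $F$ and contains all its outcomes. It flips $X$, as well as every variable that $F$ flips. We can therefore repeat the replacement until every opposed variable is flipped. ∎

**Example 2** *Encode Monday, office and morning by 0. The sequence in Example 1 becomes $000, 010, 110, 100$, which never flips the opposed variable Time. The preferred direction of Time changes from 1 to 0 in the last step. Applying (2) there gives $000,010,110,111,101,100$.*

We can now prove Theorem 1 of [6]. Since a complexity class describes a family of instances, we state the theorem for the family of all nets with a given type of graph. To *attach a leaf* is to add a new node with exactly one parent and no children.

**Theorem 1** *Let $\mathcal G$ be a class of directed acyclic graphs closed under attaching leaves, such as the trees, the singly connected graphs or the multiply connected graphs. Dominance for more-or-less CP-nets over $\mathcal G$ is many-one reducible to dominance for binary CP-nets over $\mathcal G$. The reduction at most doubles the number of variables, and it can be computed in linear time and also in logarithmic space.*

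*Consequently, if the binary problem belongs to a complexity class $C$ closed under either kind of reduction, then so does the more-or-less problem.*

**Proof:** Given $N$, $o$ and $p$, form a binary net $N^*$ from $\bar N$ by attaching a leaf $X^*$ to each opposed variable $X$. The preferred value of $X^*$ is the current value of $X$. Extend $\bar o$ and $\bar p$ to outcomes of $N^*$ by setting

$$o^*(X^*)=\bar o(X),\qquad p^*(X^*)=1-\bar o(X).$$

An improving sequence from $o^*$ to $p^*$ must flip each $X^*$ to $1-\bar o(X)$, which is possible only after $X$ has flipped. Deleting the leaves and their flips thus gives a binary sequence as in Lemma 1. Conversely, given such a sequence, we can flip each $X^*$ just after the first flip of $X$. This affects no other flip, since $X^*$ has no children. Hence

$$o\leadsto p \text{ in } N\iff o^*\leadsto p^* \text{ in } N^*. \tag{3}$$

Note that $o=p$ implies $o^*=p^*$. So by (1) and (3), the two dominance queries have the same answer unless $o\ne p$ and $o^*=p^*$. In that case (3) shows that the original answer is yes, and we output instead the two ends of any improving flip of $N^*$.

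The graph of $N^*$ is in $\mathcal G$ and has at most $2n$ nodes. The tables of $\bar N$ are the aggregated tables of $N$. If full tables are given, we keep the direction of each row in which every parent has its least or greatest value. Testing whether a variable is opposed takes two table lookups and a comparison of two values, and each leaf has a table of constant size. These operations take linear time in total on a random-access machine. They can also be performed with a constant number of counters and pointers into the input, and so in logarithmic space. ∎

## 5 Particular Graph Structures

Attaching a leaf gives no node a second parent and creates no undirected cycle, so it preserves trees and polytrees. It does not change the paths between old nodes, and the directed paths from an old node to the leaf correspond exactly to those ending at the leaf's parent. It therefore preserves both the presence and the absence of multiple directed paths between some pair of nodes.

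Theorem 1 thus covers all three structures named in [6]. This holds whether "singly connected" refers to directed or undirected paths, and whether "multiply connected" requires multiple paths or merely allows them. Attaching leaves also preserves any bound $k\geq 1$ on the number of parents.

For binary nets, dominance can be decided in $O(n)$ time on trees [1, Theorem 2]. It can be decided in polynomial time on polytrees with a bounded number of parents per node, and it is NP-complete on acyclic graphs with at most one directed path between any two nodes [2, Section 4.4].

**Corollary 1** *Dominance for more-or-less CP-nets, given with their orders and break points, is:*

- *decidable in time linear in the input size on trees, where each node has at most one parent;*
- *decidable in polynomial time on polytrees with a bounded number of parents per node;*
- *NP-complete on acyclic, directed-path singly connected graphs.*

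**Proof:** Theorem 1 transfers the upper bounds. Hardness holds because binary nets are more-or-less nets. ∎

## 6 Related Work

Boutilier *et al.* [2] developed the flipping-sequence view of dominance and related the complexity of binary queries to the structure of the graph. Bigot *et al.* [1] improved their quadratic bound for trees to a linear one. When cycles are allowed, Goldsmith *et al.* [5] showed that dominance is PSPACE-complete.

The closest work is that of Yaman and desJardins [6]. The model and the complexity theorem are theirs, and theirs is the only earlier argument for the theorem that we know. The idea of collapsing each category to one value, with $p(X)$ representing its own category, comes from the sketch of their Lemma 1, and we use it when passing between $N$ and $\bar N$. That sketch works out the case in which $o(X)$ and $p(X)$ lie in different categories. When they are distinct values in one category, three values of $X$ remain in play, and the search algorithm of [6] has an additional kind of move to handle them. Our contribution is to remove the third value, using opposed variables and the replacement (2). The resulting query is an ordinary binary one, so no pruning rule has to be shown to remain complete.

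Two of our devices have familiar relatives. Inserting flips of a child between flips of its parent is a standard step in arguments about tree-structured nets; see, for example, [1, Proposition 2]. Adding a variable to record that an event has occurred is a standard way to turn trajectory constraints in planning, such as the "sometime" constraints of [4], into ordinary goals.

Conversions from multi-valued to Boolean networks are also studied in systems biology; see Delaplace and Ivanov [3] and the references there. Those conversions encode every state, so the number of Boolean variables grows with the domains. Our reduction has to preserve the answer to only one query, and it uses at most two binary variables for each original variable.

## 7 Conclusions and Future Work

We have shown that a dominance query in an acyclic more-or-less CP-net reduces to a single query in its category net with some leaves attached. This proves the theorem of Yaman and desJardins, and it lets a binary dominance algorithm for any of their graph classes be used without modification.

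Two questions remain. The first is whether the leaves can be avoided, so that the binary net has exactly the original graph. The second concerns variables with several break points, an extension proposed in [6]. Their category net is no longer binary, so a reduction for them would need a further idea.
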